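\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\la{\lambda}
\def\e{\varepsilon}
\def\tr{{\rm tr}}
\def\F{{\rm F}}
\def\OO{\mathbb{O}}
\def\bV{\mathbf{V}}
\def\bH{\mathbf{H}}
\def\sdp{f_{\rm sdp}}

\title{The block Lanczos method without reorthogonalization solves the semidefinite relaxation of quadratic minimization problems with orthogonality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-scale quadratic minimization problems with orthogonality constraints (QMPO) can be solved by the block Lanczos method of Feng and Wu, which stores and reorthogonalizes its whole basis. For linear systems and matrix functions, dropping reorthogonalization only delays convergence. We show that for QMPO it changes the limit, and we determine the limit. If the errors of the recurrence are unbiased and nondegenerate, however small they are, the computed optimal value converges to that of the semidefinite relaxation of QMPO, and so does the value at every second-order critical point of the reduced problem. When there is a duality gap, the KKT error becomes small while the computed solution stays far from feasible. More generally, we find the limit when the basis is kept orthogonal to any fixed set of vectors. For an unknown with $\ell$ columns, $\ell-1$ such vectors are sufficient, and in general necessary, to restore the true minimum. No nonsingularity assumption is needed. The main tool is a proof that random errors force ghost copies of the smallest eigenvalue to recur at an explicit rate.
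\end{abstract}

\section{Introduction}
This paper is concerned with the large-scale quadratic minimization problem with orthogonality constraints (QMPO)
\begin{equation}\label{qmpo}
f_*:=\min_{U\in\OO^{n\times\ell}}\big\{f(U):=\tr(U^THU)+2\,\tr(U^TG)\big\},\qquad n>\ell,
\end{equation}
where $H=H^T\in\mathbb{R}^{n\times n}$ has eigenvalues $\la_1\le\cdots\le\la_n$, $G\in\mathbb{R}^{n\times\ell}$, and $\OO^{n\times\ell}=\{U\mid U^TU=I\}$. It covers the unbalanced Procrustes problem, orthogonal least squares regression and subproblems of graph clustering; see \cite{FW}. For $\ell=1$ it is a trust-region subproblem, and in general it is NP-hard \cite{Shu}. Its local optimality conditions are classical.

\begin{theorem}[\cite{Chu,EP}]
If $U$ is a local minimizer of \eqref{qmpo}, then there is a symmetric $\Lambda$ such that
\begin{equation}\label{kkt}
HU+U\Lambda=-G,\qquad \tr(D^THD)+\tr(D\Lambda D^T)\ge0\quad\text{whenever } U^TD+D^TU=0.
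\end{equation}
\end{theorem}

A feasible point satisfying \eqref{kkt} is called \emph{second-order critical}. We fix a global minimizer $U_*$, whose multiplier $\Lambda_*$ has eigenvalues $\gamma_1\ge\cdots\ge\gamma_\ell$. Following \cite{FW}, we put
\[
\mathcal H_*=I_\ell\otimes H+\Lambda_*\otimes I_n,\qquad
\delta(U_*)=\inf_{U\in\OO^{n\times\ell},\,U\ne U_*}\frac{f(U)-f_*}{\|U-U_*\|_\F^2}.
\]

Feng and Wu \cite{FW} project \eqref{qmpo} onto a block Krylov subspace, extending the Lanczos method for $\ell=1$ \cite{GLRT,CD}. They prove linear convergence whenever $\mathcal H_*$ is nonsingular, definite or not. Their analysis needs an orthonormal basis and a global solution of the reduced problem, although in practice that problem is passed to a local solver, the Riemannian trust-region method \cite{ABG}. They ask how to limit the growth of the method by restarting, and how to weaken the nonsingularity assumption.

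The classical way to limit the storage of a Lanczos method is to keep only the last few blocks and to regenerate the basis in a second pass. Rounding errors then destroy orthogonality, and repeated ``ghost'' Ritz values are observed \cite{Paige80,CW}. Greenbaum \cite{Gr} showed that such a run is an exact run on a larger matrix with clustered eigenvalues. See \cite{Paige10,Chen,Kn,Two} for later forms of this theory and \cite{ST,Sinha,Two} for the block case. For linear systems and matrix functions the consequence is reassuring: convergence may be delayed, but the limit is right \cite{Gr,MMS}. For eigenvalue problems, ghosts are filtered out \cite{CW} or suppressed by selective orthogonalization \cite{PS}. These analyses bound what errors can do. They do not show that ghosts must appear.

We show that for QMPO the limit itself changes. Let the Lanczos blocks be kept orthogonal to their neighbors and to the columns of a fixed $W\in\OO^{n\times r}$, where $r=0$ is allowed. Define
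\begin{equation}\label{dt}
\tau=\min_{W^T\bm x=\bm 0,\ \|\bm x\|=1}\bm x^TH\bm x,\qquad
d(t)=\min_{\|X\|\le1}\big\{f_t(X):=f(X)+t\,\tr(I-X^TX)\big\}.
\end{equation}
Our main result (Theorem \ref{main}) is that, under unbiased and nondegenerate random errors, \emph{the computed optimal value converges to $d(\tau)$}, for every $H$, $G$ and $W$. For $r=0$ this is the value of the semidefinite (Shor) relaxation
\begin{equation}\label{sdp}
\sdp=\min\Big\{\sum_{i=1}^\ell\tr(H\mathcal Y_{ii})+2\,\tr(X^TG)\ \Big|\ [\mathcal Y_{ij}]_{i,j=1}^\ell\succcurlyeq{\rm vec}(X){\rm vec}(X)^T,\ [\tr\,\mathcal Y_{ij}]_{i,j=1}^\ell=I\Big\}.
\end{equation}
In this case a local solver suffices, because every second-order critical point of the reduced problem has a value close to $\sdp$.

Hence the short recurrence returns $f_*$ if and only if $\mathcal H_*\succcurlyeq0$. In the whole indefinite case of \cite{FW} it returns a strictly smaller number, together with an infeasible matrix whose KKT error is small. Retaining $\ell-1$ suitable vectors restores $f_*$ on every instance, and on some instances no $\ell-2$ vectors do. We also give instances on which one retained vector reduces the number of digits needed exponentially. The key step is Theorem \ref{ghost}: with high probability, any prescribed stretch of the recurrence that is long enough contains a new Ritz value near $\tau$. We know of no earlier proof of this fact.

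Section \ref{sec2} describes the method and the error model. Section \ref{sec3} contains the analysis, Section \ref{sec4} the examples, and Section \ref{sec5} some remarks. We write $\|\cdot\|$ for the 2-norm and $x_+=\max\{x,0\}$, and we scale the data so that $\|H\|\le1$ and $\|G\|\le1$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change from line to line.

\section{A block Lanczos method with local orthogonalization for the large-scale QMPO}\label{sec2}
For the analysis we choose orthonormal coordinates whose first $r$ vectors are the columns of $W$, and write
\[
H=\begin{pmatrix}H_W&B^T\\B&H_\perp\end{pmatrix},\qquad G=\begin{pmatrix}G_W\\G_\perp\end{pmatrix},\qquad [G_\perp,B]=V_1[K,K_B],
\]
where $V_1$ has $b=\ell+r$ orthonormal columns. Then $\tau=\la_{\min}(H_\perp)$, and interlacing gives
\begin{equation}\label{tau}
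\la_1\le\tau\le\la_{r+1}.
\end{equation}
Errors in this initial step amount to a perturbation of the data, so we treat it as exact. With $V_0=0$ and $N_0=0$, the computed blocks satisfy
\begin{equation}\label{rec}
H_\perp V_j=V_{j-1}N_{j-1}^T+V_jM_j+V_{j+1}N_j+F_j,
\end{equation}
where $F_j$ is the error of step $j$. Let $\bV_k=[V_1,\ldots,V_k]$. Let $T_k$ be the symmetric block tridiagonal matrix with diagonal blocks $M_j$ and subdiagonal blocks $N_j$, and let $E_j$ be the $j$th block column of $I_{kb}$. The reduced QMPO is
\begin{equation}\label{red}
\widetilde f_*^{(k)}=\min_{P\in\OO^{(r+kb)\times\ell}}\big\{\widetilde f(P):=\tr(P^T\widetilde HP)+2\,\tr(P^T\widetilde G)\big\},
\end{equation}
where
\[
\widetilde H=\begin{pmatrix}H_W&K_B^TE_1^T\\E_1K_B&T_k\end{pmatrix},\qquad
\widetilde G=\begin{pmatrix}G_W\\E_1K\end{pmatrix}.
\]
A global minimizer $P_k$ gives the approximation $U_k={\rm diag}(I_r,\bV_k)P_k$. For $r=0$ and $F_j=0$ this is the method of \cite{FW}. Algorithm \ref{alg} states it in the original coordinates. It stores $O(\ell+r)$ vectors of length $n$.

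\begin{algorithm}[ht]
\caption{Block Lanczos method with local orthogonalization ($n\ge r+3b$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $H$, $G$, $W$ and $k$.
\STATE Compute $H_W$, $G_W$ and $(I-WW^T)[G,HW]=V_1[K,K_B]$ with $W^TV_1=0$.
\FOR{$j=1,\ldots,k$}
\STATE Compute $HV_j$, and let $M_j$ be the symmetric part of $V_j^T(HV_j)$.
\STATE Compute the Householder QR decomposition of $[W,V_{j-1},V_j,HV_j]$, omitting $V_0$. Let $V_{j+1}$ be the last $b$ columns of the economized orthonormal factor, and $N_j$ the trailing $b\times b$ block of the triangular factor. Discard $V_{j-1}$.
\ENDFOR
\STATE Solve \eqref{red}. Repeat the same recurrence to accumulate $U_k=[W,\bV_k]P_k$.
\end{algorithmic}
\end{algorithm}

We use only the following properties of the run. The first is assumed throughout.

\medskip\noindent\textbf{Assumption A.} For some $\eta\le1/2$ and all $j$, the matrix $M_j$ is symmetric and
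\[
\|M_j\|,\|N_j\|\le2,\qquad \|F_j\|,\ \|V_{j+1}^TV_{j+1}-I\|,\ \|V_j^TV_{j+1}\|\le\eta.
\]

By the backward stability of Householder QR \cite[Chapter 19]{Hi}, this holds in floating point arithmetic, with $\eta$ equal to the unit roundoff times a polynomial in $n$. The blocks $N_j$ may be singular, and $kb$ may exceed $n$.

Assumption A alone cannot force ghosts, since a fully reorthogonalized run satisfies it. The second assumption says that the errors are nearly unbiased and nondegenerate in one direction. Fix a unit vector $\bm w$ with $H_\perp\bm w=\tau\bm w$, and let $\bm y_j=V_j^T\bm w$.

\medskip\noindent\textbf{Assumption B.} There are a filtration $(\mathcal F_j)$ and numbers $0<\sigma\le1$, $\nu>0$, $\beta\ge0$ with the following properties. The matrices $V_j,N_{j-1}$ are $\mathcal F_j$-measurable, and $-F_j^T\bm w=\bm\xi_j+\bm\beta_j$, where $\bm\xi_j$ is $\mathcal F_{j+1}$-measurable and
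\[
\|\bm\beta_j\|\le\eta(\|\bm y_{j-1}\|+\|\bm y_j\|)+\beta .
\]
Moreover, for every $\mathcal F_j$-measurable $\bm x$,
\[
\mathbb E\big[e^{\bm x^T\bm\xi_j}\mid\mathcal F_j\big]\le e^{\sigma^2\|\bm x\|^2/2},\qquad
\mathbb P\big(\|\bm\xi_j-\bm x\|^2\ge\nu\sigma^2\mid\mathcal F_j\big)\ge\tfrac12 .
\]

\begin{remark}\label{model}
Random models of the errors in \eqref{rec} go back at least to Simon \cite{Si}. Ours needs no independence, and the components of $F_j$ orthogonal to $\bm w$ may be adversarial. If the norm bounds in the two assumptions hold only on some event, our conclusions hold on that event, apart from the stated failure probability.

For example, suppose that each product $HV_j$ is returned with an error $\sigma\Xi_j$, where $\Xi_j$ has independent standard normal entries. Then $F_j=-\sigma\Xi_j+V_{j-1}O(\eta)+V_jO(\eta)$, with $\eta=O(\sigma\sqrt{n+\log k})$ with high probability. So Assumption B holds with $\bm\xi_j=\sigma\Xi_j^T\bm w$, $\nu=b/3$ and $\beta=0$. If the remaining operations are done in floating point, their errors go into $\beta$. Stochastic rounding makes rounding errors conditionally unbiased \cite{CHM}, but their nondegeneracy remains a hypothesis.
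\end{remark}

\section{Convergence analysis}\label{sec3}
We begin with four lemmas. The first follows by expanding $f(U)+\tr(\Lambda(U^TU-I))$ about $U$; the case $R=0$ is in \cite{FW}.

\begin{lemma}\label{ident}
Let $U,U'\in\OO^{n\times\ell}$, $\Lambda=\Lambda^T$, $D=U'-U$ and $R=HU+U\Lambda+G$. Then
\[
f(U')-f(U)=\tr(D^THD)+\tr(D\Lambda D^T)+2\,\tr(D^TR).
\]
\end{lemma}

The second is the standard bound for shifted Chebyshev polynomials.

\begin{lemma}\label{cheb}
For $0<a<a'$ and $k\ge1$ there is a polynomial $\rho(x)=1-x\pi(x)$ of degree $k$ such that $|\rho|\le2\exp(-2k\sqrt{a/a'})$ on $[a,a']$ and $\rho\ge1$ on $(-\infty,0]$.
\end{lemma}

The third describes the function $d$ in \eqref{dt}. For $\la_\ell<\la_{\ell+1}$, part (ii) is \cite[Theorem 2]{CCH}.

\begin{lemma}\label{relax}
(i) The function $d$ is nondecreasing and $\ell$-Lipschitz, and $d\le f_*$.

(ii) If $t\ge\la_\ell$, then $d(t)=f_*$.

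(iii) We have $d(\la_1)=\sdp$, and $\sdp=f_*$ if and only if $\mathcal H_*\succcurlyeq0$.
\end{lemma}
\begin{proof}
(i) This follows from $0\le\tr(I-X^TX)\le\ell$.

(ii) Choose $W'\in\OO^{n\times\ell}$ with $W'^THW'\preccurlyeq tI$. Any $X$ with $\|X\|\le1$ can be written as $X=W'Q\Omega^{1/2}+X_1$, where $W'^TX_1=0$, $\Omega=I-X_1^TX_1$ and $\|Q\|\le1$. For fixed $X_1$, the function $f_t$ is concave in the square matrix $Q$. Its linearization at the given $Q$ is minimized over the unit ball by an orthogonal matrix. Replacing $Q$ by that matrix does not increase $f_t$, and it makes $X^TX=I$.

(iii) In \eqref{sdp}, write $\mathcal Y={\rm vec}(X){\rm vec}(X)^T+\mathcal D$. Then $\mathcal D\succcurlyeq0$ and $[\tr\,\mathcal D_{ij}]=I-X^TX$. So $\|X\|\le1$ and the objective is at least $f_{\la_1}(X)$. Equality holds for $\mathcal D=(I-X^TX)\otimes\bm v\bm v^T$, where $\bm v$ is a unit eigenvector for $\la_1$.

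Next, $f_{\la_1}$ is convex, with gradient $-2U_*(\Lambda_*+\la_1I)$ at $U_*$. Thus $d(\la_1)=f_*$ if and only if
\[
\tr\big[(\Lambda_*+\la_1I)(I-U_*^TX)\big]\ge0\qquad\text{for all }\|X\|\le1 .
\]
This holds if $\Lambda_*+\la_1I\succcurlyeq0$. The converse follows by taking $X=U_*(I-\bm z\bm z^T)$ with $\|\bm z\|=1$. Finally, $\la_{\min}(\mathcal H_*)=\la_1+\gamma_\ell$.
\end{proof}

The fourth lemma interprets the run as an exact one on copies of $H_\perp$. It is a form of Greenbaum's theorem \cite{Gr}, built on Paige's augmented basis \cite{Paige10}; see \cite{Chen,Kn,Sinha,Two} for closely related results. We claim no novelty for it, and prove the version that we need.

\begin{lemma}\label{dil}
Let $\zeta=Ck^2\eta$. There are a symmetric $\Delta$ with $\|\Delta\|\le\zeta$ and a matrix $[Z,Z_{k+1}]$ with orthonormal columns such that $\bH:=I_{k+1}\otimes H_\perp+\Delta$ satisfies
\begin{equation}\label{dileq}
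\bH Z=ZT_k+Z_{k+1}N_kE_k^T,\qquad ZE_1=\bm e_1\otimes V_1,\qquad\|(\bm 1^T\otimes I)Z-\bV_k\|\le\zeta ,
\end{equation}
where $\bm 1$ is the vector of ones.
\end{lemma}
\begin{proof}
Replace each $V_j$ by its orthonormal polar factor. This moves it by at most $\eta$ and multiplies $\eta$ by a constant. Write $\bV_k^T\bV_k=I+S+S^T$ with $S$ strictly block upper triangular, and put
\[
S_+=\bV_k^TV_{k+1},\qquad \mathbf F=[F_1,\ldots,F_k],\qquad\Psi=T_kS-ST_k-S_+N_kE_k^T.
\]
The matrix $\Psi$ is block upper triangular, with diagonal blocks $N_{j-1}V_{j-1}^TV_j-V_j^TV_{j+1}N_j$. The symmetry of $\bV_k^TH_\perp\bV_k$ and \eqref{rec} give $\Psi-\Psi^T=\bV_k^T\mathbf F-\mathbf F^T\bV_k$. Hence every block of $\Psi$ has norm at most $C\eta$, and $\|\Psi\|\le Ck\eta$.

Let $J=(I+S)^{-1}$, $\Theta=I-J$ and $Y=\bV_kJ$. Then $\Theta$ is strictly block upper triangular, and $Y^TY+\Theta^T\Theta=I$. In particular $\|Y\|,\|\Theta\|\le1$ and $\|J\|\le2$. Using semicolons to stack blocks, define
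\[
Z=[Y;Y\Theta;\ldots;Y\Theta^k],\qquad Z_{k+1}=[V_{k+1}-YS_+;\,YJS_+;\,Y\Theta JS_+;\ldots;Y\Theta^{k-1}JS_+].
\]
Since $\Theta^k=0$, telescoping gives $Z^TZ=I$. Moreover,
\begin{align*}
Z^TZ_{k+1}&=(J^T-Y^TY+\Theta^TJ)S_+=0,\\
Z_{k+1}^TZ_{k+1}&=I+S_+^T(Y^TY+J^TJ-J-J^T)S_+=I.
\end{align*}
The last two claims in \eqref{dileq} follow from $\Theta E_1=0$ and $\sum_iY\Theta^i=\bV_k$.

From $JT_k-T_kJ=J(T_kS-ST_k)J$ and $E_k^TJ=E_k^T$ we obtain
\begin{align*}
H_\perp Y&=YT_k+(V_{k+1}-YS_+)N_kE_k^T+(\mathbf F-Y\Psi)J,\\
T_k\Theta&=\Theta T_k+JS_+N_kE_k^T+J\Psi J.
\end{align*}
As $E_k^T\Theta=0$, it follows that $(I\otimes H_\perp)Z=ZT_k+Z_{k+1}N_kE_k^T+\Phi$, where block row $i=0,\ldots,k$ of $\Phi$ is
\[
(\mathbf F-Y\Psi)J\Theta^i+\sum_{s=0}^{i-1}Y\Theta^{i-1-s}J\Psi J\Theta^s .
\]
For fixed $s$, the stack of the blocks $Y\Theta^{i-1-s}$ has norm at most one. Therefore
\[
\|\Phi\|\le2\sqrt{k+1}\,(\|\mathbf F\|+\|\Psi\|)+4k\|\Psi\|\le Ck^2\eta .
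\]
The matrix $Z^T\Phi=Z^T(I\otimes H_\perp)Z-T_k$ is symmetric. Thus $\Delta=ZZ^T\Phi Z^T-\Phi Z^T-Z\Phi^T$ is symmetric, $\|\Delta\|\le3\|\Phi\|$, and $\Delta Z=-\Phi$.
\end{proof}

By \eqref{dileq}, $T_k=Z^T\bH Z\succcurlyeq(\tau-\zeta)I$. If $\bm x$ is supported on the first $j$ blocks, then
\begin{equation}\label{poly}
\pi(\bH)Z\bm x=Z\pi(T_k)\bm x\qquad\text{for every polynomial $\pi$ of degree at most }k-j.
\end{equation}

Let $\widehat f$ be the objective of the \emph{lifted} QMPO, with data $\widehat H={\rm diag}(H,I_k\otimes H_\perp)$ and $\widehat G=[G;0]$. With $Q={\rm diag}(I_r,Z)$ and $\widehat\Delta={\rm diag}(0,\Delta)$, Lemma \ref{dil} gives
\begin{equation}\label{lift}
\widetilde f(P)=\widehat f(QP)+\tr\big((QP)^T\widehat\Delta\,QP\big).
\end{equation}
If $\widehat U$ has orthonormal columns and $X$ consists of its first $n$ rows, then
\begin{equation}\label{liftlow}
\widehat f(\widehat U)\ge f_\tau(X)\ge d(\tau).
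\end{equation}
For $k\ge\ell$ the value $d(\tau)$ is attained: append $(I-X^TX)^{1/2}\otimes\bm w$ and zero rows to a minimizer $X$ of $f_\tau$. The question is whether the recurrence reaches enough copies of $\bm w$ to realize this value.

\medskip
$\bullet$ First, we bound the reduced optimal value for arbitrary errors.

\begin{theorem}\label{sand}
Let $0<\e\le1$, $\zeta\le\e/2$ and $k\ge C\e^{-1/2}\log(2/\e)$. Let $\theta_\ell$ be the $\ell$th smallest eigenvalue of $\widetilde H$. Then
\[
d(\tau)-\ell\zeta\le\widetilde f_*^{(k)}\le d(\tau)+\ell(\theta_\ell-\tau)_++3\ell\e .
\]
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{lift} and \eqref{liftlow}. For the upper bound, put $t_1=\tau-\e$ and $t_2=\tau-2\e$. We claim that for all $s\ge0$,
\begin{equation}\label{resol}
V_1^T(H_\perp-t_2+s)^{-1}V_1\preccurlyeq E_1^TZ^T(\bH-t_1+s)^{-1}ZE_1\preccurlyeq E_1^T(T_k-t_1+s)^{-1}E_1+\tfrac\e4I .
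\end{equation}
The first inequality holds because $I\otimes H_\perp-t_2\succcurlyeq\bH-t_1\succ0$. For the second, the spectra of $\bH-t_1+s$ and $T_k-t_1+s$ lie in $[\e/2+s,4+s]$. By Lemma \ref{cheb}, a polynomial of degree $k-1$ approximates $1/x$ on this interval to within $\e/8$. By \eqref{poly}, this polynomial gives the same $b\times b$ matrix on both sides.

Let $X=[X_W;X_\perp]$ minimize $f_{t_2}$ over $\|X\|\le1$. Put $\Omega=I-X_W^TX_W$ and $L=K+K_BX_W$, so that $\|L\|_\F^2\le4\ell$. Let $\widetilde f_t$ and $\widetilde d$ be defined by \eqref{dt} for the reduced data. For $P=[X_W;P_\perp]$ we have
\begin{align*}
\widetilde f_t(P)&=\chi(t)+\tr\big(P_\perp^T(T_k-t)P_\perp\big)+2\,\tr(P_\perp^TE_1L),\\
f_t(X)&=\chi(t)+\tr\big(X_\perp^T(H_\perp-t)X_\perp\big)+2\,\tr(X_\perp^TV_1L),
\end{align*}
where $\chi(t)=\tr(X_W^TH_WX_W)+2\,\tr(X_W^TG_W)+t\,\tr\,\Omega$.

The minimization of $\widetilde f_{t_1}(P)$ subject to $P_\perp^TP_\perp\preccurlyeq\Omega$ is a convex problem without duality gap. Indeed, Slater's condition holds with $\Omega+\alpha I$ in place of $\Omega$, and we may let $\alpha\downarrow0$ by compactness. Writing $(s_i,\bm z_i)$ for orthonormal eigenpairs of the multiplier $\Gamma$, we get
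\[
\widetilde d(t_1)\le\chi(t_1)+\sup_{\Gamma\succcurlyeq0}\Big\{-\tr(\Gamma\Omega)-\sum_{i=1}^\ell(L\bm z_i)^TE_1^T(T_k-t_1+s_i)^{-1}E_1L\bm z_i\Big\}.
\]
Since $X_\perp^TX_\perp\preccurlyeq\Omega$, weak duality gives, for every $\Gamma\succcurlyeq0$,
\[
d(t_2)\ge\chi(t_2)-\tr(\Gamma\Omega)-\sum_{i=1}^\ell(L\bm z_i)^TV_1^T(H_\perp-t_2+s_i)^{-1}V_1L\bm z_i .
\]
These two bounds and \eqref{resol} yield $\widetilde d(t_1)\le d(t_2)+2\ell\e\le d(\tau)+2\ell\e$. Finally, Lemma \ref{relax} for the reduced data gives $\widetilde f_*^{(k)}=\widetilde d(\theta_\ell)\le\widetilde d(t_1)+\ell(\theta_\ell-t_1)_+$.
\end{proof}

$\bullet$ Second, we prove that ghosts must appear. For $0<\e\le1$ and $0<p<1$, define
\[
m(\e,p)=2m_0+m_1+1,\qquad m_0=\Big\lceil\frac C{\sqrt\e}\log\frac2{\sigma\e}\Big\rceil,\qquad m_1=\Big\lceil C\Big(1+\frac1{\nu\e}\Big)\log\frac{4m_0}p\Big\rceil .
\]

\begin{theorem}\label{ghost}
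Let Assumption B hold, with $\eta\le c\e$ and $\beta^2\le c\nu\e\sigma^2$. Fix any $m=m(\e,p)$ consecutive block indices. With probability at least $1-p$, the corresponding principal submatrix of $T_k$ has an eigenvalue below $\tau+\e$.
\end{theorem}

If there is no such eigenvalue, the recurrence for $\bm y_j$ has a positive definite energy. The noise keeps this energy away from zero in the middle of the window, and positivity makes it grow exponentially towards the ends. This contradicts the boundedness of $\bm y_j$. The difficulty is that the coefficients depend on the noise, so the energy must be built from the past only.

\begin{proof}
We prove the statement with $\tau+3\e$, which only changes the constants. Number the chosen indices $1,\ldots,m$. Let $A_j=V_j^TH_\perp V_j-\tau I$, which is $\mathcal F_j$-measurable. Multiplying \eqref{rec} by $V_j^T$ shows that $\|M_j-\tau I-A_j\|\le8\eta$. Multiplying it by $\bm w^T$ then gives
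\begin{equation}\label{yrec}
N_{j-1}\bm y_{j-1}+A_j\bm y_j+N_j^T\bm y_{j+1}=\bm\xi_j+\bm\beta_j',\qquad\|\bm\beta_j'\|\le9\eta(\|\bm y_{j-1}\|+\|\bm y_j\|)+\beta .
\end{equation}
Let $D_1=A_1-\e I$ and, for $j\ge2$,
\[
D_j=A_j-\e I-N_{j-1}D_{j-1}^\dagger N_{j-1}^T .
\]
Put $\bm s_j=D_j\bm y_j+N_j^T\bm y_{j+1}$ and, for $j\ge2$, $\bm x_j=\e\bm y_j+N_{j-1}D_{j-1}^\dagger\bm s_{j-1}$. We use pseudoinverses so that these quantities are always defined. Note that $\bm x_j$ is $\mathcal F_j$-measurable.

\emph{Step 1: two likely events.} Let $\vartheta=\log(4m_0/p)$. For $0\le i\le m_0$, put $a=1+i$ and $a'=m-i$, so that $a'-a\ge m_1$. Consider the events
\begin{gather}
\sum_{j=a+1}^{a'}\bm y_j^T\bm\xi_j\le\frac\e4\sum_{j=a+1}^{a'}\|\bm y_j\|^2+\frac{2\sigma^2\vartheta}\e,\label{ev1}\\
\#\big\{a<j\le a'\ \big|\ \|\bm\xi_j-\bm x_j\|^2\ge\nu\sigma^2\big\}\ge\frac{a'-a}4 .\label{ev2}
\end{gather}
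With $\alpha=\e/(2\sigma^2)$, Assumption B shows that $\exp\big(\alpha\sum_j(\bm y_j^T\bm\xi_j-\frac\e4\|\bm y_j\|^2)\big)$ has mean at most one. So \eqref{ev1} fails with probability at most $e^{-\vartheta}$. By the Azuma--Hoeffding inequality, \eqref{ev2} fails with probability at most $e^{-m_1/8}\le e^{-\vartheta}$. Hence both hold for all $i$ with probability at least $1-p$.

From now on we assume this, and suppose for contradiction that the submatrix of $T_k$ is $\succcurlyeq(\tau+3\e)I$.

\emph{Step 2: an energy identity.} As $8\eta\le\e$, the block tridiagonal matrix with blocks $A_j-\e I$ and $N_j$ is $\succcurlyeq\e I$. The $D_j$ are its block pivots, so $\e I\preccurlyeq D_j\preccurlyeq3I$. Define
\[
h_j=\e\|\bm y_j\|^2+\bm s_j^TD_j^{-1}\bm s_j,\qquad q_j=\bm s_j^TD_j^{-1}\bm s_j-\bm y_j^T\bm s_j=\bm y_{j+1}^TN_jD_j^{-1}\bm s_j .
\]
Since $\|\bm y_j\|\le2$, we have
\begin{equation}\label{hb}
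h_j\le C/\e,\qquad\|\bm s_j\|^2\le3h_j,\qquad|q_j|\le h_j+\tfrac12\sqrt{3/\e}\,h_j\le2h_j/\sqrt\e .
\end{equation}
For $j\ge2$, equation \eqref{yrec} reads $\bm s_j=\bm\xi_j+\bm\beta_j'-\bm x_j$. Also $\bm y_j^T\bm x_j=\e\|\bm y_j\|^2+q_{j-1}$. Therefore
\begin{equation}\label{flux}
q_j-q_{j-1}=h_j-\bm y_j^T(\bm\xi_j+\bm\beta_j').
\end{equation}

\emph{Step 3: the energy dominates the errors.} Let $\mathcal E_i=\sum_{j=a}^{a'}h_j$. For each $j$ counted in \eqref{ev2}, the smallness of $\eta$ and $\beta$ gives
\[
\nu\sigma^2\le2\|\bm s_j\|^2+2\|\bm\beta_j'\|^2\le7(h_{j-1}+h_j)+\nu\sigma^2/2 .
\]
Summing over these $j$ and using the definition of $m_1$, we get
\begin{equation}\label{elow}
\mathcal E_i\ge\frac{\nu\sigma^2(a'-a)}{112}\ge\frac{16\sigma^2\vartheta}\e\ge\sigma^2 .
\end{equation}
Thus the right side of \eqref{ev1} is at most $3\mathcal E_i/8$. By the Cauchy--Schwarz inequality and \eqref{elow},
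\[
\sum_{j=a+1}^{a'}|\bm y_j^T\bm\beta_j'|\le\frac{18\eta}\e\mathcal E_i+\beta\sqrt{\frac{(a'-a)\mathcal E_i}\e}\le\Big(\frac{18\eta}\e+\sqrt{\frac{112\beta^2}{\nu\e\sigma^2}}\Big)\mathcal E_i\le\frac{\mathcal E_i}8 .
\]

\emph{Step 4: exponential growth.} Summing \eqref{flux} over $a<j\le a'$ now gives $q_{a'}-q_a\ge\mathcal E_i/2-h_a$. By \eqref{hb},
\[
\mathcal E_i\le\frac6{\sqrt\e}(h_a+h_{a'}).
\]
For $i=0$ this shows $\mathcal E_0\le C\e^{-3/2}$. For $i<m_0$ we have $h_a+h_{a'}=\mathcal E_i-\mathcal E_{i+1}$, so it shows $\mathcal E_{i+1}\le(1-\sqrt\e/6)\mathcal E_i$. With \eqref{elow} we arrive at
\[
\sigma^2\le\mathcal E_{m_0}\le C\e^{-3/2}e^{-m_0\sqrt\e/6},
\]
which contradicts the choice of $m_0$.
\end{proof}

\begin{remark}
Windows separated by one block are uncoupled in $T_k$, so each of them contributes its own eigenvalue in $[\tau-\zeta,\tau+\e)$. This happens even if $\tau$ is simple or $V_1^T\bm w=0$. Step 4 is a discrete version of the energy argument behind Saint-Venant's principle.
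\end{remark}

$\bullet$ Third, we identify the limit of the method. Let $g$ be the distance from $\tau$ to the next distinct eigenvalue of $H_\perp$, with $g=2$ if there is none.

\begin{theorem}\label{main}
Let $0<\e\le1$, $0<p<1$ and $\bar\e=\max\{\e,g/8\}$. Let Assumption B hold with $\beta^2\le c\nu\bar\e\sigma^2$, and put
\[
k_0=(\ell+1)\Big(m\Big(\bar\e,\frac p{\ell+1}\Big)+1\Big)+\frac C{\sqrt\e}\log\frac2\e .
\]
With probability at least $1-p$, the following statements hold for all $k\ge k_0$ such that $\zeta=Ck^2\eta\le\e/2$.
\begin{itemize}
\item[(i)] $|\widetilde f_*^{(k)}-d(\tau)|\le4\ell\e$.
\item[(ii)] Let $r=0$. Let $P$ be any second-order critical point of \eqref{red}, with multiplier $\Lambda$, and let $U=\bV_kP$. Then
\begin{gather}
|\widetilde f(P)-\sdp|\le10\ell\e,\qquad I\otimes H+\Lambda\otimes I\succcurlyeq-\e I,\label{m1}\\
\|N_kE_k^TP\|_\F+\|HU+U\Lambda+G\|_\F\le C\sqrt{\ell\e},\label{m2}\\
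\min_{U'\in\OO^{n\times\ell}}\|U-U'\|_\F\ge\frac{f_*-\sdp}{16\sqrt\ell}-C\sqrt{\ell\e}.\label{m3}
\end{gather}
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that an admissible $k$ exists, so $\eta\le c\e$. Let $k_1$ be the first term of $k_0$. Apply Theorem \ref{ghost} to $\ell+1$ windows separated by single blocks. With probability at least $1-p$, we obtain a subspace $\mathcal X$ of dimension $\ell+1$, supported on the first $k_1$ blocks, on which the Rayleigh quotient of $T_k$ is at most $\tau+\bar\e$. We claim that
\begin{equation}\label{count}
T_k\text{ has at least $\ell+1$ eigenvalues not exceeding }\tau+\e .
\end{equation}
This is clear if $\bar\e=\e$. Otherwise $\zeta\le\e/2\le g/16$, and the spectrum of $\bH-\tau$ lies in $[-\zeta,\zeta]\cup[g-\zeta,3]$. For a unit vector $\bm x\in\mathcal X$, the spectral weight of $Z\bm x$ on the second interval is at most $(g/8+\zeta)/g\le1/2$.

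Take $\rho$ of degree $k-k_1$ from Lemma \ref{cheb} for the interval $[g/2,3]$, so that $\rho^2\le\e/12$ there. By \eqref{poly}, $\bm v=\rho(\bH-\tau-\zeta)Z\bm x$ lies in the range of $Z$. It satisfies $\|\bm v\|^2\ge1/2$ and
\[
\bm v^T(\bH-\tau)\bm v\le\zeta\|\bm v\|^2+\e/4\le\e\|\bm v\|^2 .
\]
The linear map $\bm x\mapsto\bm v$ is injective, so \eqref{count} follows.

(i) By interlacing and \eqref{count}, $\theta_\ell\le\tau+\e$. Now apply Theorem \ref{sand}.

(ii) Here $\tau=\la_1$ and $d(\tau)=\sdp$. By \eqref{count}, there is a unit vector $\bm v$ with $P^T\bm v=0$ and $\bm v^TT_k\bm v\le\la_1+\e$. The second-order condition with $D=\bm v\bm z^T$ gives $\Lambda\succcurlyeq-(\la_1+\e)I$. Since $T_k\succcurlyeq(\la_1-\zeta)I$, Lemma \ref{ident} yields
\[
\widetilde f(P_k)-\widetilde f(P)\ge-(\e+\zeta)\|P_k-P\|_\F^2\ge-6\ell\e .
\]
Together with (i), this proves \eqref{m1}.

Consider next the QMPO with data $(\bH,\widehat G)$. By \eqref{liftlow}, its minimum is at least $\sdp-\ell\zeta$. At $\widehat U=ZP$ its value is $\widetilde f(P)$ and, by \eqref{dileq}, its residual is
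\[
R=\bH\widehat U+\widehat U\Lambda+\widehat G=Z_{k+1}N_kE_k^TP .
\]
Thus $\widehat U^TR=0$ and $\|R\|\le2$. For $s=1/32$, the polar factor of $\widehat U-sR$ is $(\widehat U-sR)(I+s^2R^TR)^{-1/2}$. Its difference $D$ from $\widehat U$ satisfies $\|D\|_\F\le2s\|R\|_\F$ and $\tr(D^TR)\le-\frac s2\|R\|_\F^2$. Since $\|\bH\|+\|\Lambda\|\le4$, Lemma \ref{ident} shows that the objective decreases by at least $(s-16s^2)\|R\|_\F^2=\|R\|_\F^2/64$. Hence $\|N_kE_k^TP\|_\F^2=\|R\|_\F^2\le C\ell\e$. By \eqref{rec},
\[
HU+U\Lambda+G=V_{k+1}N_kE_k^TP+[F_1,\ldots,F_k]P,
\]
and \eqref{m2} follows.

Finally, let $U'\in\OO^{n\times\ell}$ and $R'=HU'+U'\Lambda+G$. Apply Lemma \ref{ident} to the lifted QMPO, at $[U';0]$ and at a minimizer, whose value is $\sdp$. This gives
\[
\sdp-f(U')\ge-4\ell\e-4\sqrt\ell\,\|R'\|_\F .
\]
As $f(U')\ge f_*$ and $\|R'\|_\F\le C\sqrt{\ell\e}+4\|U-U'\|_\F$, we obtain \eqref{m3}.
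\end{proof}

\begin{remark}
Fix the instance and $\nu$, and let $\sigma\to0$ with $\eta=O(\sigma)$ and $\beta=o(\sigma)$. Then $\widetilde f_*^{(k)}\to d(\tau)$ in probability throughout the range $\log(1/\sigma)\ll k\ll\sigma^{-1/2}$. This is the sense in which the method converges to $d(\tau)$. Higher precision postpones the effect by at most a multiple of the number of digits. Since $\bar\e\ge\e$, the number $k_0$ also has a bound that involves no spectral gap.
\end{remark}

\begin{remark}
The first term in \eqref{m2} is the inexpensive KKT error used as a stopping test in \cite{FW}. The second inequality in \eqref{m1} is, up to $\e$, the usual sufficient condition for global optimality. When $\mathcal H_*$ is indefinite, both tests are passed, yet Lemma \ref{relax} and \eqref{m3} show that $U$ is far from feasible. The removal of poor local minimizers resembles overparameterization in the Burer--Monteiro method \cite{BM,BVB}. Here the errors supply the extra dimensions.
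\end{remark}

$\bullet$ Fourth, we show when the method solves \eqref{qmpo} itself. For the optimal value, nothing is assumed about $\mathcal H_*$ or about uniqueness.

\begin{corollary}\label{cure}
(i) If $\tau\ge\la_\ell-\e$, then in Theorem \ref{main} we have $|\widetilde f_*^{(k)}-f_*|\le5\ell\e$. This applies to $r=\ell-1$ when $W$ consists of eigenvectors for $\la_1,\ldots,\la_{\ell-1}$.

(ii) Let $r=\ell$ and $W^THW\preccurlyeq(\tau+\e)I$. Under the hypotheses of Theorem \ref{sand}, and thus for arbitrary errors, $|\widetilde f_*^{(k)}-f_*|\le4\ell\e$.
\end{corollary}
\begin{proof}
In both cases $\la_\ell\le\tau+\e$, so $f_*-\ell\e\le d(\tau)\le f_*$ by Lemma \ref{relax}. In (ii) we also have $\theta_\ell\le\tau+\e$, because $H_W$ is a principal submatrix of $\widetilde H$.
\end{proof}

\begin{remark}
The matrix $W$ does not depend on $G$, and its columns need not be close to eigenvectors. In exact arithmetic, the spectral norm bound of \cite{MM} for $I-H$ provides $\ell-1$ vectors with $\tau\ge\la_\ell-\e$ after $O(\e^{-1/2}\log n)$ block products, with probability $0.99$. If $\la_1=\la_\ell$, then (i) holds with $r=0$. This is the case in orthogonal least squares regression when the features outnumber the samples by at least $\ell$.
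\end{remark}

We next consider the solution $U_k$.

\begin{theorem}\label{sol}
Suppose that $0<\delta\le1$ and
\[
\delta\le\max\big\{\la_{\min}(\mathcal H_*),\ \delta(U_*)-(\la_\ell-\tau)_+\big\}.
\]
\begin{itemize}
\item[(i)] For arbitrary errors with $\zeta\le\delta/2$,
\[
\|U_k-U_*\|_\F\le C\sqrt{\frac{k\ell}\delta}\Big(e^{-k\sqrt{\delta/2}}+\frac\zeta\delta\Big).
\]
\item[(ii)] Let $r=0$, $\delta\le\la_{\min}(\mathcal H_*)$ and $\e\le c\delta^3/\ell$. On the event and for the steps $k$ of Theorem \ref{main}, $P_k$ is the only second-order critical point of \eqref{red}.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\widehat U_*=[U_*;0]$. We first show that every feasible point of the lifted QMPO satisfies
\begin{equation}\label{growth}
\widehat f(\widehat U)\ge f_*+\delta\|\widehat U-\widehat U_*\|_\F^2 .
\end{equation}
If $\delta\le\la_{\min}(\mathcal H_*)$, this follows from Lemma \ref{ident} and $\widehat H\succcurlyeq\la_1I$. Otherwise let $\delta_*=\delta(U_*)$. By the definition of $\delta_*$, the QMPO with data $(H,G+\delta_*U_*)$ has minimum $f_*+2\ell\delta_*$. Lemma \ref{relax}(ii) for these data gives
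\[
f_{\la_\ell}(X)\ge f_*+\delta_*\big(2\ell-2\,\tr(X^TU_*)\big)\qquad\text{for }\|X\|\le1 .
\]
Let $X$ consist of the first $n$ rows of $\widehat U$. Then $2\ell-2\,\tr(X^TU_*)=\|\widehat U-\widehat U_*\|_\F^2\ge\tr(I-X^TX)$, so \eqref{growth} follows from \eqref{liftlow}.

(i) Let $\bm z_i$ be orthonormal eigenvectors of $\Lambda_*$. Rotate the column $\widehat U_*\bm z_i$ by a small angle towards the copy of $\bm w$ in the last block of $\widehat H$. As the angle tends to zero, Lemma \ref{ident} and \eqref{growth} give $\tau+\gamma_i\ge\delta$. Since $|\gamma_i|\le2$, the spectrum of $\bH+\gamma_i$ lies in $[\delta/2,4]$.

Write $U_*=[U_W;U_\perp]$ and $L=K+K_BU_W$. By \eqref{kkt}, the vector $\bm u_i=\bm e_1\otimes U_\perp\bm z_i$ satisfies
\[
(\bH+\gamma_i)\bm u_i=-ZE_1L\bm z_i+\Delta\bm u_i .
\]
So it is within $2\zeta/\delta\le1$ of $-(\bH+\gamma_i)^{-1}ZE_1L\bm z_i$. By Lemma \ref{cheb} and \eqref{poly}, the latter vector is within $4e^{-k\sqrt{\delta/2}}$ of the range of $Z$. Therefore
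\[
\epsilon_k:=\|(I-QQ^T)\widehat U_*\|_\F\le\sqrt\ell\big(4e^{-k\sqrt{\delta/2}}+2\zeta/\delta\big).
\]
As in \cite{FW}, let $P'$ be a polar factor of $Q^T\widehat U_*$. If $\varsigma_i\le1$ are the singular values of $Q^T\widehat U_*$, then
\[
\|QP'-\widehat U_*\|_\F^2=2\sum_i(1-\varsigma_i)\le2\sum_i(1-\varsigma_i^2)=2\epsilon_k^2 .
\]
By Lemma \ref{ident}, $\widehat f(QP')\le f_*+6\epsilon_k^2$. Put $x=\|QP_k-\widehat U_*\|_\F$. From $\widetilde f(P_k)\le\widetilde f(P')$, \eqref{lift} and \eqref{growth},
\[
\delta x^2\le6\epsilon_k^2+2\sqrt\ell\,\zeta\|P_k-P'\|_\F\le6\epsilon_k^2+2\sqrt\ell\,\zeta(x+\sqrt2\epsilon_k).
\]
Hence $x\le C(\epsilon_k/\sqrt\delta+\sqrt\ell\,\zeta/\delta)$. The matrix ${\rm diag}(I_r,\bm 1^T\otimes I)$ has norm $\sqrt{k+1}$. It maps $\widehat U_*$ to $U_*$, and it maps $QP_k$ to within $\sqrt\ell\,\zeta$ of $U_k$. This proves (i).

(ii) Here $\sdp=f_*$. Let $P$ be second-order critical and $\widehat U=ZP$. By \eqref{m1}, \eqref{lift} and \eqref{growth}, $\|\widehat U-\widehat U_*\|_\F^2\le11\ell\e/\delta$. Its multiplier is $\Lambda=-\widehat U^T(\bH\widehat U+\widehat G)$, so
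\[
\|\Lambda-\Lambda_*\|\le3\|\widehat U-\widehat U_*\|+\zeta\le\delta/2 .
\]
Thus $\la_{\min}(T_k)+\la_{\min}(\Lambda)\ge\delta/2-\zeta>0$. By Lemma \ref{ident}, $P$ is the unique global minimizer.
\end{proof}

\section{Examples}\label{sec4}
We give two examples that can be analyzed exactly. In both, $\mathcal H_*$ is nonsingular and $\delta(U_*)>0$, as required in \cite{FW}.

\subsection{Fewer than $\ell-1$ retained vectors do not suffice}
Let $\ell\ge2$ and
\[
H={\rm diag}(0_{\ell-1},\tfrac12,I_{n-\ell}),\qquad G=-\tfrac14[I_\ell;0].
\]
The matrix $U_*=[I_\ell;0]$ minimizes both terms of $f$. Hence $f_*=-(\ell-1)/2$, $\delta(U_*)\ge1/4$, and $\Lambda_*={\rm diag}(\frac14,\ldots,\frac14,-\frac14)$.

For \emph{any} $W$ with $r\le\ell-2$ columns, \eqref{tau} gives $\tau=0$. Halving the last column of $U_*$ shows that $d(0)\le f_*-1/8$. By Theorem \ref{main}, the computed value settles at least $1/8$ below the minimum. Both $f_*$ and $d(\la_{\ell-1})$ depend continuously on the data, so a gap persists on an open set of instances. Thus the number $\ell-1$ in Corollary \ref{cure} is optimal.

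\subsection{Early stopping does not help}
One might hope to stop before the ghosts arrive. Let $\ell=2$, $n\ge\varkappa\ge C$ and $\mu=1/(8\varkappa^2)$. Put
\begin{equation}\label{ex}
A=\tfrac18{\rm diag}\big(0,\ {\rm tridiag}(-1,2,-1)\big)\in\mathbb{R}^{n\times n},\quad H=\tfrac12(I-\bm e_1\bm e_1^T)+A,\quad G=-[\tfrac14\bm e_1,\ \alpha\bm e_2],
\end{equation}
where $\alpha>0$ is such that $\bm x=\alpha(A+\mu I)^{-1}\bm e_2$ is a unit vector. Note that $\|H\|\le1$ and $\alpha\le1$.

Since $H$ is tridiagonal, the block $V_j$ of Algorithm \ref{alg} with $r=0$ vanishes below row $j+6$. Rounding creates no fill-in, so it preserves this property. So does adding $\sigma\bm e_1(\pm1,\pm1)$, with independent random signs, to each product $HV_j$. The latter gives an explicit run that satisfies both assumptions, with $\eta=C\sigma$, $\nu=2$ and $\beta=0$.

\begin{theorem}
Consider the instance \eqref{ex}.
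\begin{itemize}
\item[(i)] Let $r=0$, and let Assumption B hold with $\nu\ge1/2$, $\beta\le c\sigma$ and $\log(2/\sigma)\le c\varkappa$. Suppose that $V_j$ vanishes below row $j+6$. Then, with probability at least $0.99$, $\|U_k-U_*\|_\F\ge c$ for all $k\le c\eta^{-1/2}$.
\item[(ii)] Let $W=\bm e_1$. For arbitrary errors with $\eta\le\varkappa^{-8}$, we have $\|U_k-U_*\|_\F\le1/\varkappa$ at $k=\lceil C\varkappa\log\varkappa\rceil$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\phi(\bm u)=\bm u^TA\bm u-2\alpha\bm e_2^T\bm u$. For a unit vector $\bm u$ we have $\phi(\bm u)-\phi(\bm x)\ge\mu\|\bm u-\bm x\|^2$. Every feasible $U=[\bm u_1,\bm u_2]$ satisfies $\|U^T\bm e_1\|\le1$, and so
\[
f(U)\ge\tfrac12(1-\bm e_1^T\bm u_1)+\phi(\bm u_2),
\]
with equality at $[\bm e_1,\bm x]$. Hence $U_*=[\bm e_1,\bm x]$, $f_*=\phi(\bm x)$, $\delta(U_*)\ge\mu$ and $\Lambda_*={\rm diag}(\frac14,\mu-\frac12)$. For $W=\bm e_1$ we have $\tau=\la_2$, so (ii) follows from Theorem \ref{sol} with $\delta=\mu$.

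For (i), we have $x_1=0$ and $x_{j+1}\propto\sinh((n-j)\omega)/\sinh(n\omega)$ for $j\ge1$, where $2\cosh\omega=2+\varkappa^{-2}$ and thus $\omega\le1/\varkappa$. This ratio lies between $(1-j/n)e^{-j\omega}$ and $1$. It exceeds a constant for $j\le\varkappa/2$, so $\|\bm x\|_\infty\le C/\sqrt\varkappa$. In particular $f_*\ge-2\alpha x_2\ge-1/4$, whereas $\sdp\le f([\bm e_1,\bm 0])=-1/2$.

Apply Theorem \ref{main} with $p=0.01$ and a small absolute constant $\e$. Then $k_0\le C\log(2/\sigma)$, and \eqref{m3} gives the claim for $k_0\le k\le c\eta^{-1/2}$. For $k<k_0$, the matrix $U_k$ vanishes below row $k_0+6$. The first $k_0+6$ rows carry at most $C(k_0+6)/\varkappa\le1/2$ of $\|\bm x\|^2$, so $\|U_k-U_*\|_\F^2\ge1/2$.
\end{proof}

Thus, without a retained vector, no iterate in this range is accurate unless the run carries $\Omega(\varkappa)$ digits. With one retained vector, $O(\log\varkappa)$ digits suffice.

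\section{Concluding remarks}\label{sec5}
We have determined what the block Lanczos method for QMPO computes when its basis is discarded. Under random errors the answer is $d(\tau)$. As vectors are retained, it moves from the semidefinite bound to the true minimum, which $\ell-1$ vectors always reach. So a method that stores $O(\ell)$ long vectors recovers the optimal value without restarting and without the nonsingularity assumption of \cite{FW}. It also recovers the solution whenever $\delta(U_*)>0$.

Some limitations remain. The results that force ghosts rest on Assumption B. For round-to-nearest arithmetic we have proved only Theorem \ref{sand}, Corollary \ref{cure}(ii) and Theorem \ref{sol}(i). We do not know whether the term $1/(\nu\e)$ in Theorem \ref{ghost} can be removed. We have treated the reduced problem as solved exactly. Its order still grows with $k$, and for $r\ge1$ our results require its global minimizer. By \cite{Shu}, a method that returns $f_*$ on every instance cannot avoid an NP-hard step.

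\end{document}
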